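\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\title{Parsing Compressed Strings into Top DAGs:\\ Nearly Tight Worst-Case Bounds for LR Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\epsilon}
\newcommand{\hole}{{\ast}}
\newcommand{\hs}{\texttt{\#}}
\newcommand{\dl}{\texttt{\$}}
\newcommand{\lb}{\texttt{[}}
\newcommand{\rb}{\texttt{]}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\bp}{\mathrm{bp}}
\newcommand{\comb}{\mathrm{comb}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\zip}{\mathrm{zip}}
\newcommand{\Look}{\mathsf{Look}}
\newcommand{\Stay}{\mathsf{Stay}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Back}{\mathsf{Back}}
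\newcommand{\Sweep}{\mathsf{Sweep}}
\newcommand{\Op}{\mathrm{open}}
\newcommand{\Cl}{\mathrm{close}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We study top tree compression of the parse tree of a string of length $n$ that is given by a straight-line program of size $g$.
For every fixed LR grammar, we parse the string and build a top DAG of its parse tree in $O((gn\log n)^{2/3})$ time.
In particular, every fixed deterministic context-free language can be recognized polynomially faster than by decompression when $g\le n^{1/2-\eps}$.
For $g\le\sqrt n$ the exponent $2/3$ is optimal in the worst case: unconditionally for the size of the top DAG, and under the Strong Exponential Time Hypothesis for recognition alone.
When the string is the balanced parentheses sequence of a tree over a fixed alphabet, the time drops to $O(g\sqrt n\log^{3/2}n)$, and these exponents are optimal in the same two senses.
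Finally, for an arbitrary fixed context-free grammar generating the string, some parse tree has a top DAG of size $O(g^{2/5}n^{4/5})$.
\end{abstract}

\section{Introduction}

The top DAG of Bille et al.~\cite{BGLW} stores a tree as a hierarchy of connected pieces, called clusters, in which repeated pieces are shared.
If the hierarchy has logarithmic height, the tree can be navigated in logarithmic time without being decompressed.
The worst-case size of this representation is known.
Lohrey et al.~\cite{LRS} and Dudek and Gawrychowski~\cite{DG} showed that every tree with $n$ nodes over a fixed alphabet has a top DAG of size $O(n/\log n)$, which is optimal by counting.
The latter construction delays the merging of large clusters.
As a result, for every $k$ only $O(n/k)$ clusters are larger than $k$, and it remains to count the distinct small ones.

Trees often reach us as text, such as a document or a program that has yet to be parsed.
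Suppose that this text has length $n$ and is itself compressed, by a straight-line program (SLP) of size $g$.
Then it has few distinct short substrings, so one may hope for few distinct small clusters, and for a top DAG much smaller than $n/\log n$.
One may also hope to find it without expanding the text.

The known results are mostly discouraging.
Lohrey~\cite{Loh} found a fixed deterministic context-free language whose membership problem is PSPACE-complete on SLPs.
Abboud et al.~\cite{ABBK} showed that, under the $k$-Clique conjecture, decompressing is essentially optimal for general context-free recognition with the grammar as part of the input.
Ganardi et al.~\cite{GHLN} considered the simplest case, in which the text is a traversal of the tree.
Building on Bertoni et al.~\cite{BCR}, they proved that an SLP for the traversal can be exponentially smaller than any tree grammar, and that running a fixed tree automaton on it can be PSPACE-complete.
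On the positive side, they convert the SLP into a tree grammar of size $O(ghr)$ for trees of height $h$ and degree $r$, and Chistikov and Majumdar~\cite{CM} handle deterministic pushdown automata over a one-letter alphabet in polynomial time.

PSPACE-hardness speaks against a bound polynomial in $g$, but it leaves the dependence on $n$ open.
To our knowledge, no bound of the form $n^{1-\Omega(1)}$ was known for deterministic parsing, even with $g$ polylogarithmic.
We determine the exponent.

\begin{theorem}\label{thm:main}
Fix an LR grammar.
Given an SLP of size $g$ for a string $w$ of length $n$, we can decide in $O((gn\log n)^{2/3})$ time whether the grammar generates $w$.
If it does, we can construct in the same time a top DAG of height $O(\log n)$ for the parse tree of $w$.
\end{theorem}

Every deterministic context-free language has an LR grammar~\cite{Knu}, so the theorem applies to all of them.
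For $g\le\sqrt n$ its exponent cannot be improved, even if we care only about the size of the output, or, under the Strong Exponential Time Hypothesis (SETH), only about the yes-or-no answer.

\begin{theorem}\label{thm:size}
There is a fixed LR grammar with the following property.
For all sufficiently large $n$ and all $g\ge\log n$, it generates a string of length $\Theta(n)$ with an SLP of size $O(g)$ such that every top DAG of its parse tree has size $\Omega(\min\{(gn)^{2/3},\,n/\log n\})$.
\end{theorem}

\begin{theorem}\label{thm:seth}
There is a fixed deterministic context-free language $L$ with the following property.
Assuming SETH, for no $\gamma\in(0,1/2]$ and $\eps>0$ can membership in $L$ be decided in $O(n^{\frac23(1+\gamma)-\eps})$ time for strings of length $n$ given by SLPs of size at most $n^\gamma$.
\end{theorem}

Together with the $O(n/\log n)$ bound, Theorems~\ref{thm:main} and~\ref{thm:size} give the worst-case size of the top DAG within a factor of $O(\log^{2/3}n)$ for all $g$.

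Informally, the exponent arises as follows.
The text can be cut into $O(n/k)$ blocks of length $O(k)$ that come in $O(g)$ kinds, so there are only $O(gk)$ essentially different positions.
A stack brings two positions together: the one where a symbol is pushed and the one where it is popped.
This suggests a cost of $(gk)^2+n/k$, whose minimum is about $(gn)^{2/3}$.
The obstacle is that what a block leaves on the stack depends on where in the block the parser stops popping, and later blocks may remove any part of it.
We arrange everything that the blocks can leave on the stack in one forest, and use a top tree of that forest to express all these stack contents with $O(gk)$ pieces.
The lower bounds show that a deterministic parser can really be led through $(gk)^2$ pairs of positions, because it can use its offset within a block as a counter.

Such a counter is not available when the text marks the nesting explicitly, as in XML or in the compressed balanced parentheses of~\cite{BLRSSW}.
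This case has a smaller exponent.

\begin{theorem}\label{thm:bp}
Consider trees over a fixed alphabet, given by SLPs for their balanced parentheses sequences.
\begin{enumerate}
\item[(a)] From an SLP of size $g$ for a tree with $n\ge2$ nodes we can construct a top DAG of height $O(\log n)$, and test any fixed regular property of the tree, in $O(g\sqrt n\log^{3/2}n)$ time.
\item[(b)] For all sufficiently large $n$ and all $g\ge\log n$, some tree with $\Theta(n)$ nodes and four labels has an SLP of size $O(g)$, while all its top DAGs have size $\Omega(\min\{g\sqrt n,\,n/\log n\})$.
\item[(c)] There is a fixed regular tree language such that, assuming SETH, for no $\gamma\in(0,1/2]$ and $\eps>0$ can membership be decided in $O(n^{1/2+\gamma-\eps})$ time for trees with $n$ nodes given by SLPs of size at most $n^\gamma$.
\end{enumerate}
\end{theorem}

Thus the largest possible advantage of string compression over top DAGs, the kind of gap exhibited in~\cite{GHLN}, is $\sqrt n$ up to polylogarithmic factors.
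For grammars that are not deterministic we prove an existence result, directly from the slowed-down top trees of~\cite{DG}.
We do not know if its exponent can be lowered to $2/3$.

\begin{theorem}\label{thm:general}
Fix a context-free grammar.
If it generates a string of length $n$ that has an SLP of size $g$, then some parse tree of this string has a top DAG of size $O(g^{2/5}n^{4/5})$.
\end{theorem}

Section~\ref{se:prelim} collects the definitions and the known results that we use.
Section~\ref{se:lower} proves Theorems~\ref{thm:size} and~\ref{thm:seth}, and Section~\ref{se:alg} gives the parsing algorithm.
Sections~\ref{se:bp} and~\ref{se:general} prove Theorems~\ref{thm:bp} and~\ref{thm:general}.

\section{Preliminaries}\label{se:prelim}

Our algorithms are deterministic and run on a word RAM with $\Theta(\log n)$-bit words, where $n\ge 2$.
Alphabets, context-free grammars and automata are fixed, and hidden constants may depend on them.
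An LR grammar is an LR($\kappa$) grammar for some constant $\kappa\ge1$.
Positions in a string start at $0$, and $u^R$ is the reversal of $u$.
SETH~\cite{IP} states that for every $\delta>0$ there is a clause width for which satisfiability of CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\delta)\nu})$ time.

\paragraph{Straight-line programs.}
An SLP is an acyclic grammar in which every nonterminal has one rule, either $X\to a$ or $X\to YZ$, and is reachable from the start symbol.
Its size is the number of rules.
Reversal does not change the size, and an $e$-th power needs $O(\log e)$ new rules.
A nonempty prefix or suffix of a nonterminal of height $h$ needs $O(h)$ new rules and has height at most $h$.
The next lemma is a version of the partition of Hermelin et al.~\cite{HLLW}.

\begin{lemma}\label{le:blocks}
Given an SLP of size $g$ for a string $w$ of length $n$ and an integer $k\ge2$, we can compute in $O(gk+n/k)$ time a dictionary of nonempty strings, called blocks, of total length $O(gk)$, and a factorization of $w$ into $O(n/k+1)$ blocks.
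\end{lemma}
\begin{proof}
Call a string or a nonterminal short if its length is less than $k$, and long otherwise.
We expand all short nonterminals.
We represent a long one by a short prefix, a middle part, and a short suffix.
The middle part is a sequence of blocks that begins and ends with a long block and has no two consecutive short blocks.

Let $X\to YZ$ with $X$ long.
If $Y$ and $Z$ are short, then $X$ becomes one block, with empty prefix and suffix.
If both are long, then the suffix of $Y$ followed by the prefix of $Z$, if nonempty, becomes a block between the two middle parts.
If only $Y$ is long, we append $Z$ to the suffix of $Y$; if the result is long, it is moved to the middle part as a new block.
The last case is symmetric.
Each rule takes $O(k)$ time and creates at most one block, of length less than $2k$.

The prefix and suffix of the start symbol give at most two more blocks (if $w$ is short, it is a single block).
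A middle part is stored as a list of at most three blocks and pointers to earlier middle parts, and an unchanged middle part is shared.
So the factorization can be listed in time linear in its length.
\end{proof}

\paragraph{Top DAGs.}
Trees are rooted, ordered and labeled.
A \emph{cluster} consists of a node, called its top boundary node, and the subtrees of a nonempty range of consecutive children of this node, possibly with all proper descendants of one node of these subtrees removed.
That node is the bottom boundary node, and the path between the two boundary nodes is the \emph{spine}.
Two edge-disjoint clusters that share a boundary node can be merged if their union is a cluster.
In a \emph{horizontal} merge they share the top boundary node, and at most one of them has a bottom boundary node.
In a \emph{vertical} merge the bottom boundary node of the upper cluster is the top boundary node of the lower one, and it ceases to be a boundary node.

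A \emph{top tree} of $T$ is a binary tree of merges that builds $T$ from its edges.
Its leaves are labeled with the labels of the endpoints of the edges, and its inner nodes with the types of the merges, so that every subtree determines its cluster up to isomorphism.
Sharing identical subtrees gives a \emph{top DAG}.
We allow any top tree here, so our lower bounds do not depend on a construction algorithm.
A top tree of logarithmic height can be built in linear time~\cite{BGLW}.

\begin{lemma}[\cite{DG}]\label{le:slow}
Every tree with $n\ge2$ nodes has a top tree in which, for every $k\ge1$, only $O(n/k)$ clusters have more than $k$ edges.
\end{lemma}

\noindent
Indeed, with $\alpha=10/9$, the first $t$ iterations of the algorithm of~\cite{DG} create only clusters of size at most $2\alpha^t$, and by Lemma~4.3 of that paper they leave $O(n/\alpha^t)$ clusters to be merged.

\paragraph{Forest programs.}
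A \emph{forest} is a sequence of trees, and $\emp$ is the empty forest.
A \emph{context} is a forest in which exactly one leaf is a hole $\hole$.
We use three operations on forests and contexts: $a(F)$ puts a root labeled $a$ above $F$; $FF'$ concatenates $F$ and $F'$, at most one of which is a context; and $K[F]$ substitutes $F$ for the hole of a context $K$.
A \emph{forest program}~\cite{GLMRS} is an acyclic set of definitions that builds a forest from $\emp$ and $\hole$ with these operations.
Its size is the number of operations.
Our algorithms refer to forests and contexts only by their names in such a program, so each operation takes constant time.

\begin{lemma}[\cite{GLMRS,GJL}]\label{le:convert}
Over a fixed alphabet, a forest program of size $s$ for a tree with $n\ge2$ nodes can be converted in $O(s)$ time into a top DAG of size $O(s)$ and height $O(\log n)$.
Also, an SLP of size $g$ for a string of length $n$ can be converted in $O(g)$ time into one of size $O(g)$ and height $O(\log n)$.
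\end{lemma}

\noindent
The conversion is Proposition~4 of~\cite{GLMRS}, and both balancing results are from~\cite{GJL}.
It follows that our lower bounds on top DAGs also hold for forest programs.

\section{Lower bounds for deterministic parsing}\label{se:lower}

Both constructions rest on one observation.
Suppose that a parser with $x$ tokens on its stack reads a piece of text of length $k$.
It pops one token per letter until none is left, and then pushes one token per letter.
It ends with $k-x$ tokens.
A second piece of length $k$ restores $x$, while a second piece of length $k+1$ yields $x+1$.
A periodic text can therefore make the parser count.

\paragraph{The size of the top DAG.}
We use a tree version of the usual argument that a small grammar allows few distinct substrings~\cite{CLL}.
A \emph{pattern} of $T$ is a connected subgraph with at least two edges.
It is \emph{unique} if no other subgraph of $T$ is isomorphic to it as a rooted, ordered and labeled tree.

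\begin{lemma}\label{le:unique}
If $T$ has $M$ node-disjoint unique patterns, then every top DAG of $T$ has at least $M$ nodes.
\end{lemma}
\begin{proof}
For each of the patterns $P$, let $z(P)$ be the lowest node of the top tree whose cluster contains all edges of $P$.
Then $P$ has edges in both clusters merged at $z(P)$.
Being connected, it contains the only node that they share.
Hence the nodes $z(P)$ are distinct.
If the subtree of the top tree at $z(P)$ were identical to the subtree at another node, the two clusters would be edge-disjoint and isomorphic, and $P$ would not be unique.
So the nodes $z(P)$ remain distinct in the top DAG.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The grammar
\[
S\to CSC\mid\dl,\qquad C\to BCB\mid\hs,\qquad B\to0\mid1
\]
is LL(1), and hence LR(1).
The nonterminal $C$ generates the strings $u\hs v$ with $u,v\in\{0,1\}^c$, which we call \emph{tents} of height $c$.

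Let $G=2^\ell\ge2$ and $k\ge\ell$, and let $\code(j)$ be the $\ell$-bit binary representation of $j$.
For $0\le x<k$ and $0\le j<G$ define the tent
\[
t(x,j)=0^c\,\hs\,\code(j)\,0^{c-\ell},\qquad\text{where }
c=\begin{cases}\ell+x&\text{if $j$ is even,}\\ \ell+k-x&\text{if $j$ is odd.}\end{cases}
\]
These $N=Gk$ tents are distinct, because the code determines $j$ and then the height determines $x$.
Let $W$ be their concatenation in the lexicographic order of $(x,j)$.
A code is separated from the next $\hs$ by $\ell+k$ zeros if both tents have the same $x$, and by $(k-x)+(\ell+x+1)=\ell+k+1$ zeros otherwise.
Therefore
\[
W=0^\ell\,(Y0^{\ell+k+1})^{k-1}\,Y0,\qquad
Y=\hs\,\code(0)\,0^{\ell+k}\,\hs\,\code(1)\cdots0^{\ell+k}\,\hs\,\code(G-1).
\]
All codes together need $O(G)$ rules.
So the string
\[
w=W^{N+1}\,\dl\,(W\hs)^N
\]
has an SLP of size $O(G+\log k)$, and its length is $\Theta(N^2k)=\Theta(G^2k^3)$.

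The string $W\hs$ consists of $N+1$ distinct tents, the last of height $0$.
Thus there are $N(N+1)$ tents on each side of $\dl$, and the parse tree of $w$ has a path of $N(N+1)$ nodes that use the rule $S\to CSC$.
At the $i$-th of them, the left tent determines $i$ modulo $N$, and the right tent determines $i$ modulo $N+1$.
Together they determine $i$.
Consider the pattern formed by this node and its two $C$-subtrees.
Any copy of it is rooted at an $S$-node with the same two tents, so the pattern is unique.
By Lemma~\ref{le:unique}, every top DAG has at least $G^2k^2$ nodes.

Finally, let $G$ be the largest power of two not exceeding $\min\{g,(n/\log^3n)^{1/2}\}$, and let $k=\lceil(n/G^2)^{1/3}\rceil$.
Then $k\ge\log n\ge\ell$, the length is $\Theta(n)$, the SLP has size $O(g)$, and $G^2k^2\ge(Gn)^{2/3}=\Omega(\min\{(gn)^{2/3},n/\log n\})$.
\end{proof}

\paragraph{The time of recognition.}
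We now use the counter as an address in a truth table.
The reduction follows the split-and-list scheme of Williams~\cite{Wil}.
Listing the partial assignments in a highly compressible string is an idea of Abboud et al.~\cite{ABBK}.

Let $\Sigma=\{0,1,\lb,\rb\}$.
Call a pair $(u,v)$ of strings of equal length over $\Sigma$ \emph{good} if there are positions $i<i'$ such that $u[i]=\lb$, $u[i']=\rb$, and no position between them holds $1$ in both strings.
The language $L_0=\{u\,\dl\,v^R:(u,v)\text{ is good}\}$ is accepted by a deterministic pushdown automaton that makes one move per letter.
It pushes $u$, and then checks the aligned pairs of letters in its finite control while popping.

Next consider a string $z_1\hs z_2\hs\cdots z_m\hs$, where the \emph{rows} $z_i$ are strings over $\Sigma\cup\{\dl\}$.
Define the \emph{counter} by $c_1=0$ and $c_{i+1}=|z_i|-1-c_i$.
The string belongs to $L$ if $c_i<|z_i|$ for all $i\le m$ and the \emph{selected} string $z_1[c_1]z_2[c_2]\cdots z_m[c_m]$ belongs to $L_0$.
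The language $L$ is deterministic context-free.
At the start of row $i$, its automaton has $c_i$ tokens on top of the stack of the automaton for $L_0$.
It pops one token per letter, passes the next letter to the automaton for $L_0$, and pushes one token for every remaining letter of the row.

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Take a CNF formula of fixed width with $\nu$ variables and $d=\nu^{O(1)}$ clauses, where $\nu$ is even without loss of generality.
Split the variables into four groups of sizes $\log G$, $\log k$, $\log G$ and $\log k$, and let $N=Gk=2^{\nu/2}$.
We write the assignments to these groups as numbers $a$, $x$, $b$, $y$, with $0\le a,b<G$ and $0\le x,y<k$.

Define $T_{a,j}\in\{0,1\}^k$ by setting $T_{a,j}[x]=1$ if neither $a$ nor $x$ satisfies clause $j$.
Define $T'_{b,j}[y]$ in the same way for the other two groups.
Each of these tables has an SLP of size $O(\nu)$, because adding one variable turns a table into two halves, each of which is the old table or all zeros.

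We use four gadgets, each made of two rows.
Suppose that the counter is $x<k$ at the start of the gadget.
\begin{itemize}
\item $\Look(T)=T\hs T^R\hs$, for $|T|=k$, selects $T[x]\,T[x]$ and restores the counter to $x$.
\item $\Stay=\Look(0^k)$ selects $00$ and restores the counter to $x$.
\item $\Inc=0^k\hs0^{k+1}\hs$ selects $00$ and changes the counter to $x+1$.
\item $\Back=0^k\hs0\hs$, used only when $x=k-1$, selects $00$ and changes the counter to $0$.
\end{itemize}
Let $\Sweep(Z)=(Z\,\Inc)^{k-1}Z\,\Back$.
If $Z$ restores the counter and we start from $0$, then $\Sweep(Z)$ runs $Z$ with the counter equal to $0,1,\ldots,k-1$ and returns to $0$.
Define
\begin{align*}
P_a&=\Look(\lb^k)\,\Look(T_{a,1})\cdots\Look(T_{a,d})\,\Look(\rb^k),\\
Q_b&=\Stay\;\Stay\;\Look(T'_{b,d})\cdots\Look(T'_{b,1}),\\
w&=\Big(\prod_a\Sweep\big((P_a\,\Stay)^{N-1}P_a\big)\Big)\;\dl\hs\;\Big(\prod_b\Sweep(Q_b)\Big)^N.
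\end{align*}
The selected string is $u\,\dl\,v^R$, where $u$ and $v$ consist of records of length $2d+6$:
\begin{align*}
u_{a,x}&=\lb\lb\;t_1t_1\cdots t_dt_d\;\rb\rb\,00 &&\text{with } t_j=T_{a,j}[x],\\
v_{b,y}&=00\;t'_1t'_1\cdots t'_dt'_d\;00\,00 &&\text{with } t'_j=T'_{b,j}[y].
\end{align*}
In $u$, each of the $N$ records $u_{a,x}$ is repeated $N$ times in a row.
In $v$, a list of all $N$ records $v_{b,y}$ is repeated $N$ times.
So every $u_{a,x}$ is aligned with every $v_{b,y}$.
An interval from a letter $\lb$ to a later letter $\rb$ contains all the bits $t_j$ of the record in which it starts.
Hence $(u,v)$ is good if and only if some $(a,x,b,y)$ has no $j$ with $t_j=t'_j=1$.
In other words, $w\in L$ if and only if the formula is satisfiable.

The length of $w$ is $n=\Theta(dG^2k^3)$, and the definitions give an SLP of size $g=O(Gd\nu)$ in $G\nu^{O(1)}$ time.
Given $\gamma$ and $\eps$, choose $\beta\in(0,1/2)$ so that $\gamma'=\beta/(3/2-\beta)$ satisfies $\gamma-\eps<\gamma'<\gamma$.
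Let $\log G=\lfloor\beta\nu\rfloor$.
Then $n=2^{(3/2-\beta)\nu+o(\nu)}$, and $g\le n^\gamma$ for large $\nu$.
Since $\frac23(1+\gamma')=1/(3/2-\beta)$,
\[
n^{\frac23(1+\gamma)-\eps}\le n^{\frac23(1+\gamma')-\eps/3}\le2^{(1-\eps/3)\nu+o(\nu)}.
\]
The reduction itself takes $O(2^{\nu/2})$ time.
The saving in the exponent does not depend on the clause width, so an algorithm with the stated running time contradicts SETH.
\end{proof}

\section{An almost optimal parsing algorithm}\label{se:alg}

We first restate an LR parser as a simple \emph{machine}.
It has a finite control, a register $R$ that holds a forest, and a stack of \emph{entries} $(Z,F)$, where $Z$ comes from a finite alphabet and $F$ is a forest.
Every state $q$ performs one of four moves.
\begin{itemize}
\item \emph{Read} a letter $a$. The next state depends on $q$ and $a$.
\item \emph{Wrap}: set $R\gets A(R)$. The label $A$ and the next state depend on $q$.
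\item \emph{Push} the entry $(Z,R)$ and set $R\gets\emp$. The symbol $Z$ and the next state depend on $q$.
\item \emph{Pop} the top entry $(Z,F)$ and set $R\gets FR$. The next state depends on $q$ and $Z$.
\end{itemize}
Initially the stack and the register are empty.
The machine stops when it would read past the end of the input or pop an empty stack.
It accepts if it stops in a designated read state, and then it outputs $R$.
The forests never influence the moves.

To simulate an LR($\kappa$) parser, we append $\kappa$ end markers to the input and keep the lookahead and the current LR state in the finite control.
Every grammar symbol on the parser's stack is represented by an entry that holds the LR state below this symbol and the parse tree of the symbol.
A shift is a wrap, a push and a read.
A reduction by a rule with $r$ symbols on the right is $r$ pops, a wrap and a push.
To accept, the machine pops the only entry and enters the designated state, with the parse tree in $R$.
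On an error it enters a rejecting state that reads the rest of the input.

We will also start the machine in configurations that no real input reaches, so we have to exclude infinite runs.
Call a state divergent if the machine, started there with an empty stack, moves forever without reading.
No accepting run visits such a state, and we replace all of them by the rejecting state.
Now every run on a finite input is finite.
Indeed, after its last read, an infinite run would have a moment from which the stack never gets lower, and the state at that moment would have been divergent.

Theorem~\ref{thm:main} will follow from Lemma~\ref{le:blocks} and the next statement.

\begin{theorem}\label{thm:blocks}
Suppose that the input is given as a sequence of $m$ blocks from a dictionary of total length $D\ge2$.
In $O(D^2+m\log D)$ time we can decide whether the machine accepts and construct a forest program for its output.
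\end{theorem}

\paragraph{Runs inside a block.}
A \emph{point} is a triple $p=(X,i,q)$, where $X$ is a block, $0\le i\le|X|$, and $q$ is a state.
There are $O(D)$ points.
The \emph{local run} from $p$ is the run on input $X$ that starts in state $q$ with $i$ letters already read, an empty stack, and the hole $\hole$ in the register.
During this run, the hole is in the register whenever the stack is empty, and in the bottom entry otherwise.
We distinguish three types of points.
\begin{itemize}
\item $p$ is \emph{popping} if its local run stops by trying to pop the empty stack.
\item $p$ is \emph{level} if it stops by trying to read past the end of $X$, and the stack is then empty.
\item $p$ is \emph{pushing} if it stops by trying to read past the end of $X$, and the stack is then nonempty.
\end{itemize}
For the first two types, let $\nxt(p)$ be the final point and $K_p$ the final content of the register.
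For a pushing point, let $(Z_p,K_p)$ be the bottom entry of the final stack, and $\nxt(p)$ the point just after this entry was pushed.
In all cases $K_p$ is a context.
The following computation is the classical memoization for pushdown automata~\cite{Cook}, applied to each block separately.

\begin{lemma}\label{le:local}
The types of all points and the values $\nxt(p)$, $K_p$ and $Z_p$ can be computed in $O(D)$ time.
\end{lemma}
\begin{proof}
If the local run from $p$ stops at once, then $\nxt(p)=p$, $K_p=\hole$, and the state tells the type.
Otherwise let $p'$ be the point after the first move.
If this move is a read or a wrap, then $p$ takes its type, $\nxt$ and $Z$ from $p'$, and $K_p$ is $K_{p'}$ or $K_{p'}[A(\hole)]$, respectively.

Suppose that the move pushes $(Z,\hole)$.
If $p'$ is not popping, this entry is never removed.
Then $p$ is pushing, with $\nxt(p)=p'$, $Z_p=Z$ and $K_p=\hole$.
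If $p'$ is popping, the entry is removed at $\nxt(p')$.
This leads to a point $p''$, with an empty stack and with $\hole\,K_{p'}[\emp]$ in the register.
Then $p$ takes its type, $\nxt$ and $Z$ from $p''$, and $K_p=K_{p''}[\hole\,K_{p'}[\emp]]$.

The local runs from $p'$ and $p''$ are shorter than the one from $p$.
So the recursion is well-founded, and with memoization it takes constant time per point.
\end{proof}

\paragraph{What a block leaves on the stack.}
If $p$ is pushing, then $\nxt(p)$ is pushing or level, and it has a shorter local run.
Making $\nxt(p)$ the parent of every pushing point $p$ thus defines a rooted forest $\Phi$ with $O(D)$ nodes, whose roots are the level points.
Label the edge from $p$ to its parent with the entry $e_p=(Z_p,K_p[\emp])$.

Suppose that the machine is at a pushing point $p_0$, with a forest $R$ in the register and an arbitrary stack.
Let $p_0,p_1,\ldots,p_t$ be the path to the root in $\Phi$.
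The register is empty after every push.
So, by the time the machine asks for the first letter of the next block, it has added exactly the entries
\begin{equation}\label{eq:push}
(Z_{p_0},K_{p_0}[R]),\ e_{p_1},\ \ldots,\ e_{p_{t-1}},
\end{equation}
listed from bottom to top.
It is then at the point $\nxt(p_t)$, with $K_{p_t}[\emp]$ in the register.
Hence, apart from one entry per block, the stack is a concatenation of upward paths of $\Phi$.
There can be $\Theta(D^2)$ such paths, but a top tree lets us work with only $O(D)$ of them.

\begin{lemma}\label{le:segments}
In $O(D)$ time we can construct a family of $O(D)$ upward paths of $\Phi$, called segments, with the following properties.
Every segment is a single edge or the concatenation of two designated segments, its halves.
Repeated halving reaches a single edge in $O(\log D)$ steps.
The path from any node to its root can be written as a concatenation of $O(\log D)$ segments in $O(\log D)$ time.
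\end{lemma}
\begin{proof}
Order the children arbitrarily and build a top tree of height $O(\log D)$ for every tree of $\Phi$ that has an edge.
The segments are the single edges and the spines of the clusters.
If a merged cluster has a spine, then it is the spine of one of its parts (for a horizontal merge) or the concatenation of both spines (for a vertical merge).
This gives the first two properties.

For the last one, start at the leaf of the top tree that holds the edge from the given node to its parent, and walk up.
Maintain the path from the node to the top boundary node of the current cluster.
This path changes only when the current cluster is the lower part of a vertical merge, and then it is extended by the spine of the upper part.
\end{proof}

We identify a segment with the sequence of its labels.
The label closest to the root is the highest on the stack.

\paragraph{Removing a segment.}
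Let $s$ be a nonempty sequence of entries and $p$ a point.
Start the machine at $p$, with $\hole$ in the register and $s$ on top of the stack.
If it removes all entries of $s$ before trying to read past the end of the block, let $\pop(s,p)=(p',K)$ be the point and the register just after the last removal.
Otherwise let $\pop(s,p)=\bot$.

\begin{lemma}\label{le:table}
If $s$ is a single entry, then $\pop(s,p)\ne\bot$ exactly when $p$ is popping, and the value can be computed in constant time.
The values for all segments $s$ and all points $p$ can be computed in $O(D^2)$ total time.
\end{lemma}
\begin{proof}
Let $s=(Z,F)$.
The machine follows the local run from $p$, so it removes $s$ if and only if $p$ is popping.
In that case $p'$ is reached from $\nxt(p)$ by popping $Z$, and $K=FK_p$.

Now let $s$ have a lower half $s_1$ and an upper half $s_2$.
If $\pop(s_2,p)=(p',K)$ and $\pop(s_1,p')=(p'',K')$, then $\pop(s,p)=(p'',K'[K])$.
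In all other cases $\pop(s,p)=\bot$.
So each of the $O(D^2)$ values takes constant time.
\end{proof}

Algorithm~\ref{alg:parse} stores the stack of the machine as a stack of \emph{items}, each of which is a segment or a single entry.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State $q\gets$ the initial state, $R\gets\emp$
\For{each block $X$ of the input, from left to right}
  \State $p\gets(X,0,q)$
  \While{$p$ is popping}\label{li:while}
    \If{the stack is empty} reject \EndIf
    \State remove the top item $s$
    \If{$\pop(s,p)=(p',K)$}
      \State $p\gets p'$, $R\gets K[R]$\label{li:pop}
    \Else
      \State push the lower half of $s$ and then its upper half\label{li:split}
    \EndIf
  \EndWhile
  \State $R\gets K_p[R]$\label{li:finish}
  \If{$p$ is pushing}
    \State push the entry $(Z_p,R)$
    \State push, in order, the segments of the path from $\nxt(p)$ to its root $r$
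    \State $p\gets r$, $R\gets K_r[\emp]$
  \EndIf
  \State $q\gets$ the state of $\nxt(p)$\label{li:end}
\EndFor
\State accept and output $R$ if $q$ is the designated state, and reject otherwise
\end{algorithmic}
\caption{Running the machine on a sequence of blocks.}
\label{alg:parse}
\end{algorithm}

\begin{lemma}\label{le:splits}
Line~\ref{li:split} is executed $O(\log D)$ times per block.
\end{lemma}
\begin{proof}
Suppose that an item $s$ is split in this line.
As $p$ is popping and $\pop(s,p)=\bot$, Lemma~\ref{le:table} shows that $s$ is not a single entry, so its halves exist.
The machine does not remove all entries of $s$ in the current block.
The upper half is examined next.
Either it is split, or it is removed.
In the second case the lower half cannot be removed too, so either it is split or the loop ends.
Thus, within one block, every split item after the first is a half of the previous one.
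The bound follows from Lemma~\ref{le:segments}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Whenever the condition in line~\ref{li:while} is tested, the point $p$, the forest $R$ and the concatenation of the items form a configuration of the actual run.
Line~\ref{li:pop} preserves this by the definition of $\pop$, and line~\ref{li:split} does not change the configuration.
After the loop, $p$ is level or pushing.
By the definition of a level point and by~\eqref{eq:push}, lines~\ref{li:finish}--\ref{li:end} advance the run to the moment when it tries to read past the block.
So the answer and the output are correct.

The preprocessing takes $O(D^2)$ time.
By Lemmas~\ref{le:segments} and~\ref{le:splits}, every block pushes $O(\log D)$ items.
Every iteration of the inner loop takes constant time and either removes an item or rejects.
Hence Algorithm~\ref{alg:parse} takes $O(m\log D)$ time.
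\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g^2>n\log n$, the claimed bound is at least $n$.
We then decompress $w$ and run the parser, which gives a forest program in $O(n)$ time.
Otherwise we append the end markers and apply Lemma~\ref{le:blocks} with $k=1+\lceil(n\log n/g^2)^{1/3}\rceil$.
By Theorem~\ref{thm:blocks}, the total time is
\[
O\Big(g^2k^2+\frac nk\log n\Big)=O\big((gn\log n)^{2/3}\big).
\]
This also bounds the size of the forest program.
The parse tree has $O(n)$ nodes, so after discarding unused definitions we obtain the top DAG from Lemma~\ref{le:convert}.
\end{proof}

\section{A square-root bound for balanced parentheses}\label{se:bp}

The balanced parentheses sequence of a forest is defined by $\bp(a(F))=\langle_a\,\bp(F)\,\rangle$ and $\bp(FF')=\bp(F)\,\bp(F')$, with $\bp(\emp)$ empty.
Here every nonterminal has just one list of unmatched opening parentheses and one list of unmatched closing parentheses, and two such lists are matched at the same speed.
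So a pair of positions can be replaced by a pair of nonterminals and a shift.
Tables of this form were used for the Hamming distance of compressed strings in~\cite{ABBK,GKLS}.

\begin{proof}[Proof of Theorem~\ref{thm:bp}(a)]
By Lemma~\ref{le:convert} we may assume that the SLP has height $O(\log n)$.
The string derived by a nonterminal $X$ can be written uniquely as
\[
\bp(F_1)\,\rangle\cdots\bp(F_c)\,\rangle\;\;\bp(M_X)\;\;\langle_{a_o}\,\bp(H_o)\cdots\langle_{a_1}\,\bp(H_1),
\]
where $F_i$, $M_X$ and $H_i$ are forests.
Let $\Cl(X)=(F_1,\ldots,F_c)$ and $\Op(X)=((a_1,H_1),\ldots,(a_o,H_o))$.
For a single parenthesis these are immediate.

Consider a rule $X\to YZ$.
From now on, let $(a_i,H_i)$ denote the elements of $\Op(Y)$ and $F_i$ the elements of $\Cl(Z)$, and let $t=t_X$ be the length of the shorter of these two lists.
Their $i$-th elements match and form the context $J_i=a_i(H_i\,\hole\,F_i)$.
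Let $\tau_X=J_t[\cdots J_1[\emp]\cdots]$, which is $\emp$ if $t=0$.
There are three cases.
\begin{itemize}
\item If both lists have length $t$, then $\Cl(X)=\Cl(Y)$, $\Op(X)=\Op(Z)$ and $M_X=M_Y\tau_XM_Z$.
\item If $\Op(Y)$ is longer, then $\Cl(X)=\Cl(Y)$ and $M_X=M_Y$.
The list $\Op(X)$ consists of $\Op(Z)$, the element $(a_{t+1},H_{t+1}\tau_XM_Z)$, and $\Op(Y)$ without its first $t+1$ elements.
\item If $\Cl(Z)$ is longer, then $\Op(X)=\Op(Z)$ and $M_X=M_Z$.
The list $\Cl(X)$ consists of $\Cl(Y)$, the element $M_Y\tau_XF_{t+1}$, and $\Cl(Z)$ without its first $t+1$ elements.
\end{itemize}
We process the rules bottom-up, for now only reserving a name for each $\tau_X$.
The nonempty lists are stored as nonterminals of an auxiliary SLP, without a start symbol, whose letters are the list elements.
For each rule we also store the two matched prefixes of length $t_X$.
A rule needs a constant number of element accesses, prefixes, suffixes and concatenations, and it increases the height of the lists by at most a constant.
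So the auxiliary SLP has height $O(\log n)$ and size $O(g\log n)$, and it is built in $O(g\log n)$ time.

It remains to define the forests $\tau_X$.
Fix an integer $k\ge1$.
Let $A$ and $B$ be auxiliary nonterminals of length at most $k$ that derive opening and closing elements, respectively, and let $e$ be an integer.
Define $\zip(A,B,e)$ as the composition of the contexts formed by the pairs $(A[i],B[i+e])$, over all $i$ for which both elements exist, with the smallest $i$ innermost.
It equals $\hole$ if there is no such $i$, and in particular if $|e|\ge k$.
If $A$ and $B$ are single elements, it is given directly.
Otherwise one of the following applies:
\begin{align*}
\zip(A,B,e)&=\zip(A_2,B,e+|A_1|)\,[\,\zip(A_1,B,e)\,]&&\text{if }A\to A_1A_2,\\
\zip(A,B,e)&=\zip(A,B_2,e-|B_1|)\,[\,\zip(A,B_1,e)\,]&&\text{if }B\to B_1B_2.
\end{align*}
So all these contexts are defined in $O(g^2k\log^2n)$ time.

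To define $\tau_X$, cut the derivation trees of the two matched prefixes into maximal subtrees of length at most $k$.
At each depth at most $t_X/k$ nodes of such a tree are longer than $k$.
Hence there are $O(1+(t_X/k)\log n)$ pieces, and we find them in the same time.
The number of overlapping pairs of pieces is at most the total number of pieces.
Every such pair contributes one value of $\zip$, and $\tau_X$ is the composition of these values applied to $\emp$.
They involve only elements of $\Op(Y)$ and $\Cl(Z)$, so the definitions are acyclic.

Every nonterminal of the input occurs in its derivation tree, and every pair of matching parentheses is matched at just one node of that tree.
So $\sum_Xt_X\le n$, and the total time is $O(g^2k\log^2n+(n/k)\log n)$.
If $g^2\log n\le n$, then $k=\lceil(n/(g^2\log n))^{1/2}\rceil$ gives $O(g\sqrt n\log^{3/2}n)$.
Otherwise this bound is at least $n$, and we decompress.
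Lemma~\ref{le:convert} now gives the top DAG.
A regular property is tested by evaluating the forest program in a finite forest algebra that recognizes it~\cite{BW}, in constant time per operation.
\end{proof}

For the lower bounds we use combs, as in~\cite{GHLN}.
Given strings $u$ and $v$ of length $m$ and a new label $f$, let
\[
\comb(u,v)=f\big(u[0]\;f\big(u[1]\cdots f(u[m-1]\;v[m-1])\cdots v[1]\big)\;v[0]\big),
\]
where the letters of $u$ and $v$ are leaves.
This tree has $3m$ nodes.
Its balanced parentheses sequence is a homomorphic image of $u$ followed by a homomorphic image of $v^R$.
So SLPs for $u$ and $v$ give an SLP of proportional size for the comb.

\begin{proof}[Proof of Theorem~\ref{thm:bp}(b)]
Let $G=2^\ell$ be the largest power of two not exceeding $\min\{g,\sqrt n/\log n\}$.
Let $k=\lceil\sqrt n/G\rceil>\ell$ and $N=Gk$, and define
\[
U=\prod_{j=0}^{G-1}\hs\,\code(j)\,0^{k-\ell-1},\qquad u=U^{N+1},\qquad v=(U0)^N.
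\]
Both strings have length $N(N+1)=\Theta(n)$ and SLPs of size $O(G+\log n)=O(g)$.
In any window of $2k+1$ positions, both $u$ and $v$ contain a letter $\hs$ together with its code.
So the content of the window determines its start modulo $N$ and modulo $N+1$, and hence exactly.
It follows that any $2k+1$ consecutive $f$-nodes of $\comb(u,v)$, with their leaves, form a unique pattern.
By Lemma~\ref{le:unique}, every top DAG has size at least $\lfloor N(N+1)/(2k+1)\rfloor=\Omega(G\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bp}(c)]
The trees $\comb(u,v)$ with $(u,v)$ good form a regular tree language.
Take a formula as in the proof of Theorem~\ref{thm:seth}, but split its variables into three groups, with assignments $a,b<G$ and $x<k$, so that $G^2k=2^\nu$.
Let $T_{a,j}$ be as before, and let the bit $\mu_{b,j}$ be $1$ if $b$ does not satisfy clause $j$.
Define
\[
U_a=\lb\,T_{a,1}\cdots T_{a,d}\,\rb,\qquad
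E_b=0\;\mu_{b,1}0^{k-1}\cdots\mu_{b,d}0^{k-1}\;00,
\]
so that $|E_b|=|U_a|+1$.
Let $V_b$ be $E_b^k$ without its last $k$ letters, all of which are zeros.
Then $|V_b|=|U_a^k|$.
Let $u=\prod_aU_a^{Gk}$ and $v=(\prod_bV_b)^G$.

For every pair $(a,b)$, the string $U_a^k$ is aligned with $V_b$.
For $0\le x<k$, copy number $x$ of $E_b$ starts $x$ positions after copy number $x$ of $U_a$.
So its bit $\mu_{b,j}$ is opposite $T_{a,j}[x]$, and all other letters opposite this copy of $U_a$ are zeros.
Hence $(u,v)$ is good if and only if the formula is satisfiable.

The comb has $n=\Theta(dG^2k^2)$ nodes, and an SLP of size $O(Gd\nu)$ is built in $G\nu^{O(1)}$ time.
Choose $\beta\in(0,1/2)$ so that $\gamma'=\beta/(2-2\beta)$ satisfies $\gamma-\eps/2<\gamma'<\gamma$, and let $\log G=\lfloor\beta\nu\rfloor$.
Then $n=2^{(2-2\beta)\nu+o(\nu)}$, and the SLP has size at most $n^\gamma$ for large $\nu$.
Since $1/2+\gamma'=1/(2-2\beta)$, we have $n^{1/2+\gamma-\eps}\le2^{(1-\eps/2)\nu+o(\nu)}$, which contradicts SETH as before.
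\end{proof}

\section{A bound for arbitrary grammars}\label{se:general}

We follow the two-part count of~\cite{DG}, but describe a small cluster by the two substrings of the text that it covers.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
A smallest parse tree of the string $w$ has $O(n)$ nodes.
Take its top tree from Lemma~\ref{le:slow}.
The \emph{signature} of a cluster consists of
\begin{itemize}
\item the label of the top boundary node and the sequence of labels of its children in the cluster,
\item the label of the bottom boundary node, if there is one,
\item the strings spelled by the terminal leaves to the left and to the right of the bottom boundary node, or the string spelled by all terminal leaves if there is no such node.
\end{itemize}
Call a cluster \emph{valid} if each of its non-boundary nodes is a terminal leaf or is expanded by a rule of the grammar.
For two valid clusters and a type of merge, the signatures determine whether the merge is possible, whether the result is valid, and what its signature is.
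The only node that can need a new check is the shared node of a vertical merge, and its children are listed in the signature of the lower cluster.

We build a DAG with one node for every signature that occurs in the top tree.
For each of them, choose a node of the top tree with this signature and the smallest height.
If it is a leaf, we copy it.
Otherwise we apply its type of merge to the DAG nodes of the signatures of its children.
These signatures have representatives of smaller height, so the result is acyclic.
By induction, every DAG node describes a valid cluster with the corresponding signature.
In particular, the signature of the root yields a top tree of a parse tree of $w$, possibly different from the initial one.
Its top DAG has at most as many nodes as there are signatures.

Every substring of $w$ of length $i\ge2$ has an occurrence that crosses the boundary between $Y$ and $Z$ in some rule $X\to YZ$.
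So there are at most $g(i-1)$ of them, and $O(gk^2)$ substrings of length at most $k$.
Hence the clusters with at most $k$ edges have $O(g^2k^4)$ signatures, and by Lemma~\ref{le:slow} there are $O(n/k)$ other clusters.
If $g^2\le n$, then $k=(n/g^2)^{1/5}$ gives $O(g^{2/5}n^{4/5})$.
If $g^2>n$, this bound exceeds $n$ and holds trivially.
\end{proof}

\end{document}
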